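# Worst-Case Sublinear MAP Inference for Diagonally Customized Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender can personalize a determinantal point process (DPP) by multiplying each of the $D$ features of its $N$ items by a user-specific weight. Han and Gillenwater (2020) proposed indexing the items once, so that $K$ of them can be chosen for each user without a full scan. Their approximation guarantee assumes access to an accurate inner product search structure. We give a guarantee that needs no such assumption. For every fixed $\rho\in(0,1)$ and all bounded-precision inputs, we build a randomized index in polynomial time that serves a user in $N^\rho\,\mathrm{poly}(D,\log N)$ arithmetic operations. Relative to the exact maximum a posteriori (MAP) set, it loses a factor $O(K^{2/\rho}D^{(1-\rho)/(2-\rho)}\log D)$ per selected item. For $K=D^{o(1)}$, this reduces the previous worst-case factor of roughly $D$ to an arbitrarily small power of $D$. Under the Strong Exponential Time Hypothesis, a factor $D^{o(1)}$ is impossible with such running times. For small $K$ and moderate dimension, we also show that polynomial-size, data-independent bucketing cannot improve our exponent.

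## 1 Introduction

Determinantal point processes give a principled way to choose sets of items that are both relevant and varied (Kulesza and Taskar, 2012). Suppose that a music service describes $N$ songs by vectors $b_1,\dots,b_N\in\mathbb R^D$ and each listener by a vector $w$ of feature weights. A good playlist consists of $K$ songs whose reweighted vectors span a large volume. Every listener defines a different DPP, and reading the whole catalog for each one is too slow.

Han and Gillenwater (2020) observed that each step of greedy MAP inference is a maximum inner product search (MIPS) over the fixed matrices $b_ib_i^\top$, so one index can serve all users. They analyzed the algorithm assuming a $(1-\varepsilon)$-approximate MIPS structure, and implemented it with a $k$-means tree. The tree performs well empirically, but it is not guaranteed to satisfy the assumption. This leaves open what quality can be guaranteed in sublinear time, for every catalog and every user.

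Say that a set has *loss* $t$ if its determinant is at least $t^{-K}$ times the optimum. Call a query time *truly sublinear* if it is $N^{1-\delta}D^{O(1)}$ for a constant $\delta>0$. For $K=D^{o(1)}$, the best worst-case loss that we know of in truly sublinear time is roughly $D$, and it comes from coresets.

In this work we obtain, for every fixed $\rho\in(0,1)$, bounded-precision inputs and polynomial preprocessing,

$$\text{query time } N^\rho\,\mathrm{poly}(D,\log N),\qquad \text{loss } O\big(K^{2/\rho}D^{\gamma}\log D\big),\qquad \gamma:=\frac{1-\rho}{2-\rho}. \tag{1}$$

The exponent $\gamma$ is below $1/2$ however small $\rho$ is. It equals $1/3$ at query time about $\sqrt N$, and it tends to $0$ as $\rho\to1$. For $K=D^{o(1)}$, any loss $D^{\zeta}$ with constant $\zeta>0$ is attainable in truly sublinear time, even with preprocessing nearly linear in $N$. Section 4 gives two lower bounds, one conditional and one in a restricted model.

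The improvement comes from structure that a black-box reduction to MIPS discards. With feature weights, the query matrix is diagonal minus low rank. Such a matrix defines a sum of squares of $K$-sparse linear functions, and high powers of these functions can be summed cheaply over many items at once.

**Related work.** With a full scan, the greedy algorithm has loss $K^{O(1)}$ (Çivril and Magdon-Ismail, 2009), and convex programming achieves constant loss (Nikolov, 2015). D-optimal designs (Kiefer and Wolfowitz, 1960) and spectral spanners (Indyk et al., 2020) keep $\mathrm{poly}(D)$ items and preserve the maximum of every positive semidefinite quadratic form within $\widetilde O(D)$. This is the coreset bound mentioned above. Mahabadi et al. (2020) trade approximation for space in volume maximization, with savings polynomial in the loss. Gillenwater et al. (2019) *sample* from customized DPPs using a tree of summed outer products. Our tree is a higher-order version of theirs.

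For $K=1$ the problem is nonnegative MIPS. There, Chen (2018) characterized the ratios achievable in subquadratic time for a *batch* of queries, using fast matrix multiplication. For single queries on 0/1 data, set-similarity hashing applies (Christiani and Pagh, 2017; Ahle and Knudsen, 2020). Our sampling routine draws on that hashing, on nonnegative product sampling (Cohen and Lewis, 1999), and on the signed sums of tensor powers of Valiant (2015). The nonnegative methods do not cover $K\ge2$, where the diversity term introduces cancellation between features. Our main contributions are a way to handle that cancellation and a way to confine a query to few features.

## 2 Preliminaries

We write $P_H$ for the orthogonal projector onto a subspace $H$, and $\mathbb R^S$ for the vectors supported on $S\subseteq[D]$. A vector is $K$-sparse if it has at most $K$ nonzero entries. For a square matrix $A$, $A_S$ is the principal submatrix on $S$. We assume $D\ge2$ and $K\le D$.

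The symbol $\mathrm{poly}$ alone denotes a polynomial in $D$ and $\log N$ of absolute degree. Constants may depend on $\rho$. Upper bounds count arithmetic operations on real numbers, including square roots and uniform random draws.

### 2.1 Customized DPPs

A user supplies $W=\mathrm{diag}(w)$. Let $\widehat b_i=Wb_i$, and let $\widehat L$ be the Gram matrix of these vectors. The customized DPP gives a set $Y$ probability proportional to $\det\widehat L_Y$. MAP inference asks for a set attaining

$$\mathrm{OPT}=\max_{|Y|=K}\det\widehat L_Y .$$

We assume bounded precision: after scaling, the entries of the $b_i$ and of $w$ are integers of magnitude at most $2^\beta$. To avoid singular matrices, we append the $D$ dummy items $\eta e_1,\dots,\eta e_D$, with $\eta=(2D\cdot16^\beta)^{-K}$, and count them in $N$. The optimum is taken over the original items.

### 2.2 Greedy inference

Let $V=\mathrm{span}\{\widehat b_i:i\in Y\}$. Adding item $i$ to $Y$ multiplies the determinant by its *gain*

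$$g_i=\mathrm{dist}(\widehat b_i,V)^2=b_i^\top Qb_i,\qquad Q=W(I-P_V)W. \tag{2}$$

The greedy algorithm repeatedly adds an item of largest gain. Our task is to maximize (2) approximately, given a diagonal $W$ and a subspace $V$ with $\dim V<K$.

## 3 Algorithm

The search structure has three components, described in turn below. All proofs are in the supplement.

### 3.1 Sparse probes

The gain can be measured by reading only $K$ features at a time. The construction is a form of volume sampling (cf. Dereziński and Warmuth, 2017), applied to features.

**Proposition 1.** *Let $S\subseteq[D]$, let $\Pi$ be the projector onto $\mathbb R^S\cap V^\perp$, and let $H\subseteq\mathbb R^S\cap V^\perp$ be a subspace of dimension $h\ge1$. In time $\mathrm{poly}$ one can sample a $K$-sparse vector $v\in\mathbb R^S\cap V^\perp$ such that*

$$\mathbb E[vv^\top]\preceq\Pi,\qquad \mathbb E[vv^\top]f=f\ \text{ for all } f\in H,\qquad \|P_Hv\|^2=h .$$

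We call $q=Wv$ a *probe* for $(S,H)$. It is $K$-sparse because $W$ is diagonal. Every item satisfies

$$\mathbb E\langle q,b_i\rangle^2\le g_i. \tag{3}$$

Conversely, an item with a large component in $H$ responds strongly to probes at some scale. Put $\lambda=10\ln(640D)$.

**Lemma 1.** *If $\|P_H\widehat b_i\|^2\ge g_i/3>0$, then for some integer $1\le s\le128\lambda h$,*

$$\Pr\Big[\langle q,b_i\rangle^2\ge \frac{s\,g_i}{2\lambda}\Big]\ge\frac1s .$$

### 3.2 Confining a query to few features

Probes work best when $h$ is small. We therefore precompute a small set of items that accounts for all but a few features of any query.

The construction combines a D-optimal design with a diagonal ridge. The ridge roughly equalizes the ridge leverage scores (Alaoui and Mahoney, 2015) of the features, in the spirit of the scaling of Forster (2002).

**Proposition 2.** *Let $1/D\le\varepsilon\le1/2$. In time $N\,\mathrm{poly}(D,\log N,\beta)$ one can find a distribution $\mu$ on at most $D^2+1$ items and a diagonal matrix $\Lambda\succ0$ with the following properties. Writing $\Sigma=\sum_i\mu_ib_ib_i^\top$ and $G=(\Sigma+\Lambda)^{-1}$,*

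$$1-\Lambda_{jj}G_{jj}\ge\varepsilon/2\ \text{ for all } j,\qquad b_i^\top Gb_i\le2\varepsilon D\ \text{ for all } i .$$

**Proposition 3.** *For any query $(W,V)$, let $\theta=\sum_i\mu_ig_i$ and $J=\{j:w_j^2\Lambda_{jj}>\theta\}$. Then*

$$|J|\le2K/\varepsilon,\qquad \mathrm{dist}(\widehat b_i,\,V+\mathbb R^J)^2\le4\varepsilon D\,\theta\ \text{ for all } i .$$

Let $E=\mathbb R^J\cap V^\perp$, and let $F$ be the orthogonal complement of $V\oplus E$ in $V+\mathbb R^J$. Since $\dim E\ge|J|-\dim V$, we have $\dim F<K$. The orthogonal decomposition

$$V^\perp=E\oplus F\oplus(V+\mathbb R^J)^\perp \tag{4}$$

splits every gain into three parts. Probes handle the first two, and the support of $\mu$ handles the third.

### 3.3 Tensor tree

Place the items at the leaves of a balanced binary tree. Let $\bar p=\lceil1/\rho\rceil$ and $R=\Theta(\log^3(ND))$, and draw independent random signs $\xi_{ir}$ for $i\le N$ and $r\le R$. Each node $u$ stores the tensors

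$$M^{(n)}_{u,r}=\sum_{i\text{ below }u}\xi_{ir}\,b_i^{\otimes n},\qquad r\le R,\quad n\le\bar p\,(1+2\log_DN).$$

Each tensor has at most $(DN^2)^{\bar p}$ entries.

Given a tuple of probes $(q_1,\dots,q_k)$ and a power $p$, define the *weight* of item $i$ as $\prod_t\langle q_t,b_i\rangle^{2p}$. We estimate the total weight below $u$ by

$$\frac1R\sum_{r=1}^R\Big\langle q_1^{\otimes p}\otimes\dots\otimes q_k^{\otimes p},\,M^{(pk)}_{u,r}\Big\rangle^2. \tag{5}$$

By sparsity, this reads at most $K^{pk}$ of the $D^{pk}$ entries of each tensor. Its error is relative to the true weight, however much cancellation occurs inside $\langle q_t,b_i\rangle$.

**Algorithm 1: Sample$(S,H,s,y,p,k)$**

1. Draw $3s^k$ independent $k$-tuples of independent probes for $(S,H)$.
2. Repeat $\lceil6(1+60Ny^{-k})\rceil$ times:
   - Choose a tuple with probability proportional to its estimate (5) at the root.
   - Descend to a leaf, choosing each child with probability proportional to its estimate. Abandon the attempt if all options at some choice have estimate zero.
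3. Return the items reached.

**Proposition 4.** *Let $s\le128\lambda D$, $p\le\bar p$ and $k$ be positive integers with $D^{k-1}\le N^2$, and let $y>0$. Algorithm 1 takes time $K^{pk}(s^k+Ny^{-k})\,\mathrm{poly}$. Suppose that a set of items $\mathcal B$, an item $i^*\notin\mathcal B$ and a number $\tau>0$ satisfy*

$$\Pr\big[\langle q,b_{i^*}\rangle^{2p}\ge\tau\big]\ge\frac1s,\qquad \mathbb E\langle q,b_i\rangle^{2p}\le\frac{\tau}{sy}\ \text{ for all } i\in\mathcal B .$$

*Then, with probability at least $1/2$, it returns an item outside $\mathcal B$.*

### 3.4 Approximation guarantee and runtime

Up to factors of $K$ and logarithms, confining a query to $m$ features loses $D/m$. Searching those features in time $N^\rho$ loses $m^{1-\rho}$. Balancing the two gives the exponent in (1). Precisely, set

$$m=D^{1/(2-\rho)},\qquad a=m^{1-\rho}=D/m=D^\gamma,\qquad \varepsilon=2K/m,$$

$$\alpha_0=K^{1/\rho}\max\big\{a,\,(128\lambda K)^{1/\rho-1}\big\},\qquad \alpha=2\lambda\alpha_0=O\big(K^{2/\rho-1}D^\gamma\log D\big).$$

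If $\alpha\ge2D$, an ordinary D-optimal design suffices. Otherwise we use the following search.

**Algorithm 2: Search$(W,V)$**

1. Compute $\theta$, $J$, $E$ and $F$. Set $C\leftarrow\mathrm{supp}\,\mu$.
2. For each $(S,H)\in\{(J,E),([D],F)\}$ and each positive integer $s\le128\lambda\dim H$:
   - Set $p\leftarrow\bar p$ if $H=E$ and $s>m^\rho$. Otherwise set $p\leftarrow1$.
   - Set $y\leftarrow\alpha_0(\alpha_0s/m)^{p-1}$.
   - Let $k$ be the least positive integer with $(y/K^p)^k\ge N^{1-\rho}$.
   - Add the output of Sample$(S,H,s,y,p,k)$ to $C$.
3. Return the item of $C$ with the largest gain.

**Theorem 1.** *Fix $\rho\in(0,1)$. The search structure can be built in time $N^{2\bar p+1}D^{\bar p}\,\mathrm{poly}(D,\log N,\beta)$. For each diagonal $W$ and each $V$ with $\dim V<K$, it runs in time $N^\rho\,\mathrm{poly}$. With probability at least $1/2$, it returns an item whose gain is within a factor $\min\{\alpha,2D\}$ of the maximum.*

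Probabilities include the randomness of preprocessing, so the query must be independent of it. We run the greedy algorithm with $\lceil\log_2(KN)\rceil$ independent copies of the structure for each of its $K$ steps, and keep the best answer at each step. This gives our main result.

**Theorem 2.** *Fix $\rho\in(0,1)$, and let the inputs have bounded precision as in Section 2.1. After preprocessing in time $N^{2\bar p+1}D^{\bar p}\,\mathrm{poly}(D,\log N,\beta)$, each diagonal customization can be answered in time $N^\rho\,\mathrm{poly}$ with a set $Y$ of $K$ items. With probability at least $1-1/N$,*

$$\det\widehat L_Y\ \ge\ \Big(C_\rho\,K^{2/\rho}\,D^{\frac{1-\rho}{2-\rho}}\log D\Big)^{-K}\,\mathrm{OPT},$$

*where $C_\rho$ depends only on $\rho$.*

The bound compares $\det\widehat L_Y$ with OPT itself. It requires no condition on singular values or on clustering. The preprocessing cost can also be brought close to linear.

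**Corollary 1.** *In the setting of Theorem 2, for every $\zeta\in(0,1)$ there is $\delta>0$ such that loss $O(K^{2+\zeta}D^\zeta)$ is achievable with preprocessing time $N^{1+\zeta}\,\mathrm{poly}(D,\log N,\beta)$ and query time $N^{1-\delta}\,\mathrm{poly}$.*

## 4 Lower bounds

### 4.1 Subpolynomial loss is impossible under SETH

The first bound is a short reduction from the hardness result of Chen (2018), which builds on Rubinstein (2018). We use the Strong Exponential Time Hypothesis (SETH) for randomized algorithms on a standard word-RAM.

**Theorem 3.** *Assume SETH. Let $K=K(D)\le\sqrt D$ and $t=t(D)=D^{o(1)}$ be computable in time polynomial in $D$. No structure with polynomial preprocessing time and truly sublinear query time achieves loss $t$ with probability $2/3$ on all instances. This holds even for 0/1 features and weights.*

Taking $K=1$ shows that, under SETH, the $(1-\varepsilon)$-approximate structure assumed by Han and Gillenwater cannot have these running times in the worst case.

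### 4.2 The exponent for bucketing methods

The second bound is unconditional, in an adaptive version of the list-of-points model of Andoni et al. (2017). The model includes data-independent locality-sensitive hashing and filtering.

**Definition 1.** *A* list structure *consists of subsets $A_1,\dots,A_M\subseteq\mathbb R^D$, chosen independently of the catalog, possibly at random. Given $W$, the query algorithm opens lists adaptively. Opening list $j$ reveals the items in $A_j$ and costs one plus their number. All other computation is free. The output must consist of revealed items.*

**Theorem 4.** *Fix $\rho\in(0,1)$ and $\zeta>0$. Let $N\to\infty$ with $(\log N)^{\omega(1)}\le D\le N^{o(1)}$ and $K=D^{o(1)}$. Consider list structures with $M=N^{O(1)}$ that succeed with probability $2/3$ on every instance.*

1. *Loss $D^{\gamma-\zeta}$ for all diagonal $W$ requires worst-case cost $N^{\rho-o(1)}$.*
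2. *Loss $D^{1-\zeta}$ for all matrices $W$, diagonal or not, requires worst-case cost $N^{1-o(1)}$.*

In this regime, Theorem 2 gives loss $D^{\gamma+o(1)}$ in time $N^{\rho+o(1)}$, matching part 1. Our index is not itself a list structure, so Theorem 4 does not establish optimality among all data structures.

The proof follows the hypercontractive method of Andoni et al. (2017) and Ahle and Knudsen (2020). Part 2 is essentially the lower bound of Andoni et al. We include it to show why the diagonal form of $W$ matters.

## 5 Conclusion

When customization reweights features and $K=D^{o(1)}$, MAP inference admits worst-case truly sublinear queries with any loss $D^{\Omega(1)}$. SETH rules out loss $D^{o(1)}$.

The result is asymptotic. Its polynomial factors are large, and we have not evaluated the index empirically. It improves on coresets only when $K$ is small relative to $D$. Whether the factor $K^{2/\rho}$ can be removed remains open, as does the optimality of $\gamma$ beyond list structures.

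## Supplement

### A.1 Proof of Proposition 1

Let the columns of $A$ be an orthonormal basis of the projection of $V$ onto $\mathbb R^S$. There are $r<K$ of them. For each $T\subseteq S$ of size $r+1$, define $v_T$ by

$$\langle v_T,x\rangle=\det\big([A\ \ x]_{T:}\big),$$

where the subscript selects the rows in $T$. This vector is supported on $T$ and orthogonal to $V$. By Cauchy–Binet, $\sum_T\langle v_T,x\rangle^2$ is the Gram determinant of the columns of $A$ together with $P_{\mathbb R^S}x$. That determinant equals $x^\top\Pi x$, so $\sum_Tv_Tv_T^\top=\Pi$.

It follows that $\pi(T)=\|P_Hv_T\|^2/h$ is a probability distribution. Draw $T\sim\pi$ and set $v=v_T/\sqrt{\pi(T)}$. Then $\|P_Hv\|^2=h$, and

$$\mathbb E[vv^\top]=\sum_{\pi(T)>0}v_Tv_T^\top\preceq\Pi.$$

The omitted terms annihilate $H$, which gives the remaining identity.

To draw $T$, choose $f$ uniformly from an orthonormal basis of $H$. Then choose $T$ with probability $\det([A\ \ f]_{T:})^2$. The columns of $[A\ \ f]$ are orthonormal, so this is a projection DPP on at most $D$ points. It can be sampled in polynomial time (Hough et al., 2006). ∎

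### A.2 Proof of Lemma 1

Let $f$ be the unit vector along $P_H\widehat b_i$. Put $Z=\langle v,\widehat b_i\rangle/\sqrt{g_i}$ and $Z'=\langle v,f\rangle$. Proposition 1 gives

$$\mathbb EZ^2\le1,\qquad \mathbb EZ'^2=1,\qquad |Z'|\le\sqrt h,\qquad \mathbb E[ZZ']\ge1/\sqrt3 .$$

When $Z^2>64h$ we have $|ZZ'|\le Z^2/8$, so this event contributes at most $1/8$ to $\mathbb E[ZZ']$. Cauchy–Schwarz on the complementary event yields

$$\mathbb E\min\{Z^2,64h\}\ge(1/\sqrt3-1/8)^2>1/5 .$$

Hence

$$\int_{1/10}^{64h}\Pr[Z^2\ge z]\,dz>\frac1{10}\ge\int_{1/10}^{64h}\frac{dz}{\lambda z}.$$

Some $z\in[1/10,64h]$ therefore has $\Pr[Z^2\ge z]\ge1/(\lambda z)$. Take $s=\lceil\lambda z\rceil$, which is at most $2\lambda z$. ∎

### A.3 Proof of Proposition 2

**Fixed ridge.** Let $\Lambda\succeq0$ be diagonal and let $0<\delta\le1$. We first find $\mu$ with

$$\max_ib_i^\top Gb_i\le\mathrm{tr}(G\Sigma)+\delta, \tag{6}$$

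using the standard Frank–Wolfe iteration. Start from the uniform distribution, for which the dummy items ensure $\Sigma\succ0$. While some item $b$ violates (6), move a fraction $\sigma=\delta/(10D^2)$ of the total mass to it, shrinking the old distribution proportionally.

Write $t=\mathrm{tr}(G\Sigma)\le D$. The eigenvalues of $G\Sigma$ lie in $[0,1]$. By the matrix determinant lemma, a move increases $\ln\det(\Sigma+\Lambda)$ by at least

$$\ln\det(I-\sigma G\Sigma)+\ln\big(1+\sigma(t+\delta)\big)\ge\sigma\delta-3\sigma^2D^2\ge\sigma\delta/2 .$$

Every possible $\Sigma$ is dominated by $N$ times the initial one, so the total increase is at most $D\ln N$. The iteration stops after $O(D^3\delta^{-2}\log N)$ moves.

**Choosing the ridge.** For $G'\succ0$ and diagonal $\Lambda\succ0$, define

$$\Phi(G',\Lambda)=\max_ib_i^\top G'b_i+\mathrm{tr}(G'\Lambda)-\ln\det G'-(1-\varepsilon)\ln\det\Lambda .$$

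For $X\succ0$ we have $\mathrm{tr}(G'X)-\ln\det G'\ge D+\ln\det X$. So for every distribution $\mu$ and every $G'$,

$$\Phi(G',\Lambda)\ge D+\ln\det(\Sigma+\Lambda)-(1-\varepsilon)\ln\det\Lambda. \tag{7}$$

If $\mu$ satisfies (6), then $G=(\Sigma+\Lambda)^{-1}$ attains the right side of (7) within $\delta$. Thus $G$ minimizes $\Phi(\cdot,\Lambda)$ within $\delta$.

Take $\delta=\varepsilon^2/100$ and start from $\Lambda=I$. In each round, compute $\mu$ satisfying (6). If some $x=\Lambda_{jj}G_{jj}$ differs from $1-\varepsilon$ by more than $\varepsilon/2$, reset $\Lambda_{jj}$ to $(1-\varepsilon)/G_{jj}$ and begin a new round. Otherwise stop.

Here $0<x\le1$. On this interval, the function $x-(1-\varepsilon)\ln x$ has its minimum at $1-\varepsilon$ and second derivative at least $1/2$. With $G$ fixed, the reset therefore lowers $\Phi$ by at least $\varepsilon^2/16$. Recomputing $G$ raises it by at most $\delta$. Each round lowers $\Phi$ by at least $\varepsilon^2/20$.

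Initially $\Phi\le D+1+D\ln(1+D4^\beta)$. Applying (7) with $\mu$ uniform on the dummy items shows that always $\Phi\ge\varepsilon D\ln(\eta^2/D)$. Hence there are $\mathrm{poly}(D,\beta)$ rounds.

At termination, every $1-\Lambda_{jj}G_{jj}$ lies in $[\varepsilon/2,3\varepsilon/2]$. These numbers sum to $\mathrm{tr}(G\Sigma)$, so (6) gives $b_i^\top Gb_i\le2\varepsilon D$. Finally, Carathéodory's elimination reduces the support of $\mu$ to $D^2+1$ items without changing $\Sigma$, in time $N\,\mathrm{poly}$. ∎

### A.4 Proof of Proposition 3

**Distance.** Put $u=Gb_i$, so that $\widehat b_i=W\Sigma u+W\Lambda u$. The positive semidefinite matrix $\Sigma^{1/2}Q\Sigma^{1/2}$ has trace $\theta$. Therefore

$$\mathrm{dist}(W\Sigma u,V)^2=u^\top\Sigma Q\Sigma u\le\theta\,u^\top\Sigma u .$$

By the definition of $J$,

$$\mathrm{dist}(W\Lambda u,\mathbb R^J)^2=\sum_{j\notin J}w_j^2\Lambda_{jj}^2u_j^2\le\theta\,u^\top\Lambda u .$$

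The squared distance from $\widehat b_i$ to $V+\mathbb R^J$ is at most twice the sum of these bounds. That is $2\theta\,b_i^\top Gb_i\le4\varepsilon D\theta$.

**Size.** Assume $J\ne\emptyset$. Let $A=\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$ and $X=I-(I+A_J)^{-1}$. We have $(I+A)^{-1}=\Lambda^{1/2}G\Lambda^{1/2}$, and the Schur complement formula gives $((I+A)^{-1})_J\succeq(I+A_J)^{-1}$. Hence

$$\mathrm{tr}\,X\ge\sum_{j\in J}(1-\Lambda_{jj}G_{jj})\ge\varepsilon|J|/2. \tag{8}$$

For an upper bound, note that $X\preceq I$ and $X\preceq A_J$. Let $\Delta=(W\Lambda^{1/2})_J$, so that $\Delta^2\succeq\theta_0I$ for some $\theta_0>\theta$. The subspace $\Delta E\subseteq\mathbb R^J$ has codimension at most $K-1$. For $x\in\Delta E$ we have $\Delta^{-1}x\in E$, and so

$$x^\top A_Jx=\sum_i\mu_i\langle\Delta^{-1}x,\widehat b_i\rangle^2=\sum_i\mu_i\langle x,\Delta^{-1}P_E\widehat b_i\rangle^2 .$$

Summing over an orthonormal basis of $\Delta E$ gives at most

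$$\theta_0^{-1}\sum_i\mu_i\|P_E\widehat b_i\|^2\le\theta/\theta_0<1.$$

The orthogonal complement of $\Delta E$ contributes at most $K-1$ to $\mathrm{tr}\,X$. Thus $\mathrm{tr}\,X\le K$, and (8) gives $|J|\le2K/\varepsilon$. ∎

### A.5 Proof of Proposition 4

One estimate costs $K^{pk}\,\mathrm{poly}$. We compute one per tuple and $O(\log N)$ per descent, and we choose tuples by binary search in a table of prefix sums. This proves the time bound.

For a fixed vector $c$ and $0<\delta<1$, the average $\frac1R\sum_r(\sum_i\xi_{ir}c_i)^2$ is within a factor $e^{\pm\delta}$ of $\|c\|^2$, except with probability $2e^{-\Omega(\delta^2R)}$ (Achlioptas, 2003). The estimate (5) has this form, with $c_i=\prod_t\langle q_t,b_i\rangle^p$ for the items below $u$. The tuples are independent of the signs.

Let $d=\lceil\log_2N\rceil$ and $\delta=1/(4d+4)$. There are at most $6Ns^k=(ND)^{O(1)}$ pairs of a tuple and a node. For a suitable constant in $R$, all their estimates are accurate with probability at least $0.95$.

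On this event, each of the at most $d+1$ choices in an attempt has at least $e^{-2\delta}$ times the probability it would have under exact weights. Each pair of a tuple and an item is therefore reached with probability at least half its share of the total weight.

A tuple gives $i^*$ weight at least $\tau^k$ with probability at least $s^{-k}$. Some tuple does so with probability at least $1-e^{-3}$. The expected weight of $\mathcal B$, summed over all tuples, is at most

$$3s^kN\big(\tau/(sy)\big)^k=3N\tau^ky^{-k}.$$

By Markov's inequality, this weight is at most $60N\tau^ky^{-k}$ with probability at least $0.95$.

When all three events hold, each attempt reaches an item outside $\mathcal B$ with probability at least $1/(2(1+60Ny^{-k}))$. All attempts fail with probability at most $e^{-3}$. The total failure probability is at most $0.1+2e^{-3}<1/2$. ∎

### A.6 Proof of Theorem 1

Suppose first that $\alpha\ge2D$. Compute $\mu$ satisfying (6) with $\Lambda=0$ and $\delta=1$, and reduce its support as in A.3. Then

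$$g_i\le\mathrm{tr}(Q\Sigma)\,b_i^\top\Sigma^{-1}b_i\le2D\theta,$$

so the best item in the support suffices.

Now suppose that $\alpha<2D$. Then $K\le K^{1/\rho}<m/\lambda$. This implies $1/D\le\varepsilon\le1/2$ and $K^{\bar p}\le D^2$. The preprocessing bound follows from Proposition 2 and the size of the tree. Proposition 3 gives $\dim E\le|J|\le m$.

**Runtime.** We claim that every iteration of Algorithm 2 satisfies

$$y\ge K^{p/\rho}\max\{a,\,s^{1/\rho-1}\}. \tag{9}$$

There are three cases.

- If $H=F$, then $p=1$, $y=\alpha_0$ and $s\le128\lambda K$. The definition of $\alpha_0$ gives (9).
- If $H=E$ and $s\le m^\rho$, then $p=1$, $y\ge K^{1/\rho}a$ and $s^{1/\rho-1}\le a$.
- If $H=E$ and $s>m^\rho$, then $p\ge1/\rho$ and $s^{1/\rho-1}>a$. Using $\alpha_0\ge K^{1/\rho}a$,

$$y\ge K^{p/\rho}a\,(s/m^\rho)^{p-1}\ge K^{p/\rho}a\,(s/m^\rho)^{1/\rho-1}=K^{p/\rho}s^{1/\rho-1}.$$

By (9), $y/K^p$ is at least $a$ and at least $(K^ps)^{1/\rho-1}$. Minimality of $k$ gives $(y/K^p)^{k-1}\le N^{1-\rho}$. Hence

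$$m^{k-1}\le N,\qquad (K^ps)^{k-1}\le N^\rho .$$

Since $D\le m^2$, we get $D^{k-1}\le N^2$, so Proposition 4 applies. Its two time terms satisfy

$$K^{pk}s^k\le K^ps\,N^\rho\le N^\rho\,\mathrm{poly},\qquad K^{pk}Ny^{-k}\le N^\rho.$$

There are $O(\lambda D)$ iterations, and the gain of each candidate takes time $\mathrm{poly}$ to compute.

**Correctness.** Let $i^*$ have the maximum gain $g^*$. We may assume $g^*>0$. Put $\mathcal B=\{i:g_i<g^*/\alpha\}$. One of the three components of $\widehat b_{i^*}$ in (4) has squared norm at least $g^*/3$.

If it is the third, Proposition 3 gives $g^*/3\le4\varepsilon D\theta=8Ka\theta$. Since $\alpha\ge24Ka$, we have $\theta\ge g^*/\alpha$. Some item in the support of $\mu$ is then outside $\mathcal B$.

Otherwise it is the component in some $H\in\{E,F\}$. Consider the iteration with this $H$ and the integer $s$ given by Lemma 1. Set $\tau=(sg^*/(2\lambda))^p$. The first hypothesis of Proposition 4 holds by that lemma.

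If $p>1$, then $H=E$, so $v\in E$ and $\|v\|^2\le m$. In that case $\langle q,b_i\rangle^2\le mg_i$ for every probe. Combining this with (3), we find for either value of $p$ that every $i\in\mathcal B$ satisfies

$$\mathbb E\langle q,b_i\rangle^{2p}\le m^{p-1}(g^*/\alpha)^p=\frac{\tau}{sy}.$$

This is the second hypothesis. With probability at least $1/2$, the set $C$ contains an item outside $\mathcal B$. ∎

### A.7 Proofs of Theorem 2 and Corollary 1

Each greedy step uses its own copies of the structure, so its query is independent of their signs. All $K$ steps succeed with probability at least $1-1/N$. Condition on this event.

If a step returns a dummy item or an item of zero gain, the algorithm completes $Y$ arbitrarily with original items. This is harmless when $\mathrm{OPT}=0$, so assume $\mathrm{OPT}>0$. Then some original item has positive gain at every step. That gain is a ratio of positive integer determinants, so Hadamard's inequality shows that it is at least $(D16^\beta)^{-K}>\eta$. A dummy item has gain at most $\eta^24^\beta\le\eta/(2D)$. By Theorem 1, only original items of positive gain are chosen.

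Let $V_t$ be the span of the first $t$ chosen vectors. Put $d_t=\max_i\mathrm{dist}(\widehat b_i,V_{t-1})$. Then $d_1\ge\dots\ge d_K>0$, and

$$\det\widehat L_Y\ge\alpha^{-K}\prod_{t=1}^Kd_t^2 .$$

Let $A$ be the linear map that scales the line $V_t\cap V_{t-1}^\perp$ by $d_t$ for each $t<K$, and scales $V_{K-1}^\perp$ by $d_K$. Each of the $K$ corresponding components of $A^{-1}\widehat b_i$ has norm at most 1, so $\|A^{-1}\widehat b_i\|^2\le K$.

The map $A$ expands $K$-dimensional volumes by at most the product of its $K$ largest singular values, which is $\prod_td_t$. Hadamard's inequality now gives

$$\mathrm{OPT}\le K^K\prod_{t=1}^Kd_t^2\le(K\alpha)^K\det\widehat L_Y .$$

Since $K\alpha=O(K^{2/\rho}D^\gamma\log D)$, Theorem 2 follows.

For Corollary 1, choose $\rho\in[1/2,1)$ with $2/\rho\le2+\zeta$ and $\gamma<\zeta$. Then $\bar p=2$. Split the items into groups of size about $N^{\zeta/4}$, add the dummy items to each group, and index each group separately with the same number of copies as before. At every greedy step, search all groups and keep the best answer. Only the group containing the best item needs to succeed.

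Up to the stated polynomial factors, preprocessing takes time $N^{1-\zeta/4}N^{5\zeta/4}=N^{1+\zeta}$, and a query takes time $N^{1-(1-\rho)\zeta/4}$. ∎

### A.8 Proof of Theorem 3

We use Theorem 1.5 of Chen (2018). Assume SETH, and let $\omega(\log n)<d<n^{o(1)}$ and $2\le t=(d/\log n)^{o(1)}$. Then no algorithm running in time $n^{2-\Omega(1)}$ approximates $\max_{x\in X,z\in Z}\langle x,z\rangle$ within a factor $t$ for all sets $X,Z\subseteq\{0,1\}^d$ of size $n$.

Suppose the structure exists, with preprocessing time $(ND)^c$ for some $c\ge1$ and query time $N^{1-\delta}D^{O(1)}$. We may assume $t\ge2$. Take $d=\lceil\log^2n\rceil$ and $D=d^2$, so that $t=(d/\log n)^{o(1)}$.

Split $X$ into groups of size $n_0=\lceil n^{1/(2c)}\rceil$. For each group, index the items $x\otimes e_j$ with $j\in[K]$, padded with zeros to dimension $D$. Query every group with $w=z\otimes\mathbf 1$ for every $z\in Z$.

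The $K$ reweighted copies of $x$ are orthogonal, and each has squared norm $\langle x,z\rangle$. By Hadamard's inequality, the optimum in a group is $(\max_x\langle x,z\rangle)^K$. By the same inequality, a set of loss $t$ contains a copy of some $x$ within a factor $t$ of this maximum.

The largest inner product found is therefore a $t$-approximation with probability at least $2/3$. The total time is

$$(n/n_0)\big(n_0^c+n\,n_0^{1-\delta}\big)\,\mathrm{polylog}\,n=n^{2-\Omega(1)},$$

a contradiction. ∎

### A.9 Proof of Theorem 4

Both hard instances consist of $n=\lfloor N/K\rfloor$ independent vectors, which we call words, from a distribution $\nu$. Each word $x$ gives the $K$ items $x\otimes e_j$. We pad with zero items and zero coordinates as needed.

The query is determined by a random variable $z$ that is correlated with the first word and independent of the others. Define $(Tf)(z)=\mathbb E[f(x_1)\mid z]$. We will show that, for every sufficiently large fixed $r$ and all large $N$,

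$$\|Tf\|_r\le\|f\|_{1/\rho'}\quad\text{for all } f\ge0. \tag{10}$$

Here $\rho'=\rho$ in part 1, and $\rho'$ is any constant in $(0,1)$ in part 2.

**Diagonal instance.** Put $u=\lfloor(D/K)^\gamma\rfloor$, $B=\lfloor(D/K)^{1-\gamma}\rfloor$ and $\ell=\lceil B^\rho\rceil$. A word is a uniform string in $[B]^u$, with each position encoded by a standard basis vector of $\mathbb R^B$. At each position, $z$ lists $\ell$ independent uniform symbols, and the first word takes a uniformly chosen entry of this list. The weight vector is the indicator of the listed symbols, repeated in all $K$ blocks.

The first word gives $K$ orthogonal reweighted items of squared norm $u$. For any other word, the squared norm is a sum of independent indicators with mean at most $u\ell/B=O(1)$. With probability $1-o(1)$, all these squared norms are $O(\log N)$. A set that avoids the first word then has loss at least $D^{\gamma-o(1)}$.

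To prove (10), first consider a single position. Let $p=1/\rho$ and normalize $\mathbb Ef^p=1$. Then $f\le B^\rho\le\ell$, and $\kappa:=1-\mathbb Ef\ge0$. Taylor's formula with integral remainder gives, for $0\le x\le\ell$,

$$x^p-1-p(x-1)\ge c_p\,\ell^{-\max\{2-p,0\}}(x-1)^2$$

with a constant $c_p>0$. At $x=f$, the left side has expectation $p\kappa$. Hence

$$\mathrm{Var}(Tf)=\mathrm{Var}(f)/\ell\le(p/c_p)\,\kappa\,\ell^{-\min\{p-1,1\}}.$$

The variable $Tf$ is a sum of $\ell$ independent terms in $[0,1]$. The standard moment generating function bound for such sums gives

$$\mathbb E(Tf)^r\le\mathbb Ee^{r(Tf-1)}\le\exp\big(-r\kappa+e^r\,\mathrm{Var}(Tf)\big)\le1$$

once $\ell$ is large in terms of $r$ and $p$. For $r\ge p$, Minkowski's integral inequality extends the norm bound to the product of the $u$ positions. This proves (10).

**Dense instance.** Let $d=\lfloor D/K\rfloor$, and let words be uniform in $\{\pm1\}^d$. Obtain $z$ by flipping each sign of the first word independently with probability $(1-\sigma)/2$, where $\sigma=1/\log N$. Take $W=zz^\top\otimes I_K$.

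The reweighted copies of a word $x$ are orthogonal, with squared norm $d\langle z,x\rangle^2$. With probability $1-o(1)$, the first word has $\langle z,x\rangle^2\ge\sigma^2d^2/4$, while all others have $\langle z,x\rangle^2=O(d\log N)$. Avoiding the first word then incurs loss at least $D^{1-o(1)}$.

The hypercontractive inequality $\|Tf\|_r\le\|f\|_{1+\sigma^2(r-1)}$ (Bonami, 1970) gives (10), since $\sigma\to0$.

**Cost of finding the first word.** By averaging, fix the randomness of the structure so that it succeeds with probability at least $2/3$ on the random instance. Let $c$ be its worst-case cost. Let $A'_j$ be the set of possible words with a copy in $A_j$, and let $c_j$ be the cost of list $j$ when the first word is hidden.

By (10), Markov's inequality and a union bound, with probability at least $0.99$ every $j$ satisfies

$$\Pr[x_1\in A'_j\mid z]\le(100M)^{1/r}\,\nu(A'_j)^{\rho'}.$$

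By Chernoff's bound and a union bound, with probability $1-o(1)$ every $j$ satisfies $1+n\nu(A'_j)=O(c_j\log N)$. On that event,

$$\nu(A'_j)^{\rho'}\le n^{-\rho'}\big(1+n\nu(A'_j)\big)=O\big(n^{-\rho'}c_j\log N\big).$$

Both events depend only on $z$ and the other words.

Run the algorithm with the first word hidden from all lists, stopping it before its cost would exceed $c$. The lists opened in this run depend only on $z$ and the other words. The true run opens the same lists, up to and including the first one that contains a copy of $x_1$. Conditioning on $z$ and the other words, and summing over the opened lists, shows that the true run reveals the first word with probability at most

$$0.01+o(1)+O\big(M^{1/r}n^{-\rho'}c\log N\big).$$

Success requires revealing the first word, except with probability $o(1)$. Since $M=N^{O(1)}$ and $n=N^{1-o(1)}$, we obtain $c\ge N^{\rho'-O(1/r)-o(1)}$. The constant $r$ is arbitrarily large, and in part 2 the constant $\rho'$ is arbitrarily close to 1. Both claims follow. ∎
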